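\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\emb}{\mathsf{emb}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\hist}{\mathsf{hist}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\Pad}{\mathsf{pad}}
\newcommand{\Copy}{\mathsf{copy}}
\newcommand{\st}{{\triangleright}}
\newcommand{\qs}{q_{\mathrm{start}}}
\newcommand{\ol}{\overline}

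\title{Cancellation Instead of Parity:\\
{\Large A Simple Proof that Sliding-Window Transformers\\
without PE Are Turing Complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without positional encoding (PE), a one-layer transformer sees only its newest
token and the token frequencies in its context. By a theorem of Li, Mao and
Teng, it is nevertheless Turing complete when the context is a sliding window:
a Turing machine with time $t$ and space $s$ is simulated with $O(ts)$
generated tokens, context length $O(s)$ and $O(\log s)$-bit precision. Their
proof turns frequencies into exact counts with a circulating marker, and relies
on a primitive that reduces these counts modulo two. We give a simpler proof,
with the same model, prompt and bounds. We write each symbol of a queue as two
tokens that cancel. Once the window has dropped the first half of the oldest
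pair, the front of the queue is the only uncancelled symbol, and the argmax of
the output layer reads it off. The whole simulation is a table with six rows,
and the feed-forward layer is an explicit linear map. In particular the parity
primitive, which no fixed ReLU network provides, is not needed.
\end{abstract}

\section{Introduction}
Transformers that generate a chain of thought (CoT) can simulate arbitrary
Turing machines \cite{PBM21,MS24,LW25}. A simulation has to find the right
symbol among those written earlier, and the usual way to find it is by its
position, supplied by a positional encoding (PE).

Li, Mao and Teng \cite{LMT26} observed that a sliding context window offers
another way. The window is a queue, and the token that leaves it can be
identified from the change in the token counts. They concluded that
sliding-window transformers without PE are Turing complete, even with one layer
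and one head.

To detect the change with finite memory, their proof stores the counts modulo
two. Most of the construction serves this choice. Attention returns frequencies
and not counts, so the window carries a unique marker, and the feed-forward
network (MLP) is asked to divide by the marker's frequency and to take the
parity of the quotient. The marker in turn slides out from time to time. This
has to be detected and repaired, which splits the invariant into two forms and
each kind of transition into two cases. We therefore ask:
\begin{center}
\emph{Can a sliding window be read as a queue without recovering any count?}
\end{center}

\subsection{Our contribution}
It can, and this gives a short, self-contained proof of the main theorem of
\cite{LMT26} (Corollary~10 there, Corollary~\ref{cor:main} below). Write each
queue symbol $\sigma$ as a pair $\ol\sigma\sigma$, and let the window begin in
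the middle of the oldest pair:
\[
  \ol{\sigma_1}\;
  \underbrace{\sigma_1\;\;\ol{\sigma_2}\,\sigma_2\;\;\ol{\sigma_3}\,\sigma_3
  \;\cdots\;\ol{\sigma_\ell}\,\sigma_\ell}_{\text{window}} .
\]
Count the letter $\sigma$ as a vote for $\sigma$ and the letter $\ol\sigma$ as
a vote against it. All votes cancel except one for the front symbol $\sigma_1$.
Dividing by the window length does not change the winner, so uniform attention
followed by an argmax reads the front of the queue.

\paragraph{The linear-HIST model.}
We phrase the argument in a variant of the histogram (HIST) model of
\cite{LMT26}. A \emph{linear-HIST machine} has finitely many rules, each scored
by a linear form in the letter counts of the window. It always applies the
highest-scoring rule of its current state.

\begin{theorem}[High Level]
Linear-HIST machines can simulate every Turing machine.
\end{theorem}

Beyond the display above, the only issue is that the prompt is not written in
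pairs. The machine first appends padding until the padding balances the ones of
the input. From then on, each input bit that leaves the window shows in this
balance, and is copied to the rear as a pair. Figure~\ref{fig:run} shows a run.

\paragraph{From linear-HIST to transformers without PE.}
This step is direct. Attention computes the scores, the MLP adds a constant
bonus to the tokens that may follow the newest token, and the output layer
takes the maximum.

\begin{theorem}[High Level]
Each linear-HIST machine is executed by a sliding-window transformer without PE
whose MLP is a linear map. Hence these transformers are Turing complete.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tabular}{llcl}
\toprule
State & Window & $\Delta$ & Action\\
\midrule
$\Pad$ & $1\,0\,\#$ & $-1$ & pad\\
$\Pad$ & $1\,0\,\#\,\#\,\#$ & $1$ & start sliding\\
$\Copy$ & $0\,\#\,\#\,\#\;\;\ol\st\st$ & $3$ & copy the lost $1$\\
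$\Copy$ & $\#\,\#\,\#\;\;\ol\st\st\;\;\ol11$ & $1$ & copy the lost $0$\\
$\Copy$ & $\#\,\#\;\;\ol\st\st\;\;\ol11\;\;\ol00$ & $0$ & copy the lost $\#$\\
$\qs$ & $\#\;\;\ol\st\st\;\;\ol11\;\;\ol00\;\;\ol\#\#$ & & read $\#$, send it to the rear\\
$\qs$ & $\st\;\;\ol11\;\;\ol00\;\;\ol\#\#\;\;\ol\#\#$ & & read the front of the queue $\st10$\\
\bottomrule
\end{tabular}
\caption{The start of the run on input $10$. The balance $\Delta$ is the number
of letters $\#$ minus twice the number of letters $1$.}
\label{fig:run}
\end{figure}

\begin{remark}[What is simplified]
The proof has no stored parity vector, no division or reduction modulo two in
the MLP, and no marker to refresh. All weights are integers and are given in
one display, \eqref{eq:weights}. The price is the initial padding and copying,
and a constant factor in the context length.
\end{remark}

\begin{remark}[The parity primitive]
The MLP in \cite{LMT26} is defined to be a ReLU network, but no network is
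given for the division and parity steps. No fixed network performs them for all
window lengths, whatever the precision (Appendix~\ref{app}). Our proof thus
also shows that the theorem holds in the model exactly as defined, with one
network for all inputs. The appendix only compares the two constructions and is
not used in the proof.
\end{remark}

\section{Related Work}

\paragraph{Positional information in transformers.}
Causal masking can replace PE in universality proofs \cite{BPG20,MS24}, and Yin
and Gao \cite{YG26} dispense with PE in a model with continuous thoughts. Those
constructions attend to the whole history or feed real vectors back to the
model. Jiang, Hahn, Zetzsche and Lin \cite{JHZL25} simulate counter machines by
comparing linear combinations of token counts, with transitions as tokens.
Their context does not slide, and they need relative PE for general binary
inputs. Sun \cite{Sun26} simulates counter machines on unary inputs with linear
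attention. The device of Section~\ref{sec:tf}, in which legal successors get a
bonus and the argmax resolves a small difference between them, appears in
\cite[Section~4.4]{Sun26}.

\paragraph{Transformer universality and chain-of-thought.}
The context window is treated as a queue by Schuurmans, Dai and Zanini
\cite{SDZ24}, through Lag systems, and by Li and Wang \cite{LW25}, through Post
machines. The closest work is \cite{LMT26}, which to our knowledge has the only
earlier proof of the theorem. We take from it the model, the passage through a
histogram machine, the idea of keeping the window one token short of the queue,
uniform attention, the use of a unique letter as a unit of measurement, and the
storage of control information in tokens. Our two coding devices are classical:
the pairs are a form of Manchester code, and a suffix that compensates for the
weight of a word is familiar from Berger codes \cite{Ber61}. What is new here
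is their use to read both the queue and the raw input by linear comparisons
alone.

\section{Preliminaries}\label{sec:prelim}
For a word $w$, let $|w|_\sigma$ be the number of occurrences of $\sigma$, let
$\hist(w)$ be the vector of these numbers, and let $\tail(w)$ be $w$ without
its first letter. Standard basis vectors are written $\e_\sigma$. The input is
always $x\in\zo^n$.

A Turing machine (TM) has one tape, which initially holds $\st x$ followed by
blanks $\bot$. Its head starts on $\st$, moves left or right in each step, and
never falls off the left end. Its space $s$ counts the cells of $\st x$ and all
other visited cells, so $s>n$. Machines may have several halting states, for
instance to accept and to reject. Start states are not halting.

\subsection{Post machine}
A Post machine (PM) has a finite alphabet $\Sigma\supseteq\{0,1,\st\}$,
finitely many states, and a queue. It starts in state $\qs$ with queue $\st x$.
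In a non-halting state $q$ it dequeues the front symbol $\sigma$, looks up
$\delta(q,\sigma)=(q',a)$ with $a\in\Sigma\cup\Sigma^2$, enqueues $a$, and
enters $q'$. Note that the queue never shrinks. The next fact is classical (see
\cite{LW25}) and is quoted in \cite{LMT26}. We include a proof for
completeness.

\begin{theorem}\label{thm:tm}
For every TM there is a PM that halts on the same inputs and in the same state.
If the TM uses time $t$ and space $s$, the PM takes $O(ts)$ steps, its queue
has length at most $s+1$, and its final queue spells the final configuration of
the TM up to rotation.
\end{theorem}

\begin{proof}
Write a configuration as a cyclic word: the cells used so far, with the scanned
symbol $\sigma$ replaced by $(q,\sigma)$, followed by a separator $\$$. The PM
holds one symbol $b$ of this word in its state and keeps the others, in order,
in its queue. To set this up it dequeues $\st$, enqueues $\$$, and holds
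$(q_0,\st)$, where $q_0$ is the start state of the TM. In each later step it
dequeues a symbol $c$ and rewrites the word $bc$ if one of the following
applies:
\[
 (q,\sigma)\,c\to\sigma'\,(q',c)\ \ (c\ne\$),\qquad
 (q,\sigma)\,\$\to\sigma'\,(q',\bot)\,\$,\qquad
 b\,(q,\sigma)\to(q',b)\,\sigma' .
\]
Here the TM, on $(q,\sigma)$, writes $\sigma'$ and enters $q'$, moving right in
the first two cases and left in the third. Whether or not the word was
rewritten, the PM holds its last symbol and enqueues the rest. The inspected
pair travels around a cycle of length at most $s+1$, so a TM step is performed
at least once every $s+1$ steps. When the TM has halted, the PM dequeues one
more symbol $c$, enqueues $bc$, and halts in the same state.
\end{proof}

\subsection{Transformers without PE}
We use the one-layer, one-head model of \cite{LMT26}. It consists of a finite
vocabulary $\mathcal V$, an embedding $\emb:\mathcal V\to\R^D$, matrices
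$\mathbf Q,\mathbf K,\mathbf V\in\R^{D\times D}$, and a ReLU network
$f_{\mathrm{mlp}}$. On the context $C=v_1\cdots v_m$, let
$(\alpha_1,\dots,\alpha_m)$ be the softmax of the numbers
$\langle\mathbf Q\,\emb(v_m),\mathbf K\,\emb(v_j)\rangle$, and put
\[
 h^{0.5}=\emb(v_m)+\sum_{j=1}^m\alpha_j\mathbf V\,\emb(v_j),\qquad
 h^1=h^{0.5}+f_{\mathrm{mlp}}(h^{0.5}).
\]
The next token is the $v\in\mathcal V$ with the largest \emph{logit}
$\emb(v)^\top h^1$.

\paragraph{Adaptive context window and CoT generation.}
As in \cite{LMT26}, the initial context is the prompt $x\#$, that is, one fixed
token for each input bit followed by one end token. Each token $v$ has a fixed
update bit $\gamma(v)$. Generating $v$ turns the context $C$ into $\tail(Cv)$
if $\gamma(v)=0$, and into $Cv$ if $\gamma(v)=1$. Generation ends at a token
labelled with a halting state.

\section{The Linear-HIST Model and Its Turing Completeness}\label{sec:hist}
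A \emph{linear-HIST machine} has a finite alphabet $\Gamma\supseteq\{0,1,\#\}$,
finitely many states, and finitely many rules. A rule $r$ belongs to a
non-halting state and specifies
\begin{itemize}
\item a score $\score_r(W)=\sum_{\tau\in\Gamma}c_r(\tau)\,|W|_\tau$ with
integer coefficients $c_r(\tau)$;
\item a nonempty word $a_r$ over $\Gamma$, an integer $0\le d_r\le|a_r|$, and a
next state.
\end{itemize}
The machine starts with the window $W=x\#$. In each step it takes the rule $r$
of its current state with the highest score, appends $a_r$ to $W$, deletes the
first $d_r$ letters, and enters the next state of $r$. We require a unique
highest-scoring rule in every step of every run.

\begin{theorem}[Linear-HIST simulates Post machines]\label{thm:pm}
For every PM there is a linear-HIST machine that halts on the same inputs and
in the same state. If the PM takes $T$ steps with queue length at most $S$, the
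linear-HIST machine takes $O(T+n)$ steps with window length at most $4S$.
Erasing the letters outside $\Sigma$ from its final window leaves the final
queue.
\end{theorem}

\begin{proof}
Give the PM a new \emph{idle} symbol $\#\notin\Sigma$, with
$\delta(q,\#)=(q,\#)$. Idle symbols placed in the queue just circulate and do
not affect the rest of the computation. Let $\Gamma$ consist of two letters
$\sigma$ and $\ol\sigma$ for each $\sigma\in\Sigma\cup\{\#\}$, and put
\[
 \code(\sigma_1\cdots\sigma_\ell)
 =\ol{\sigma_1}\sigma_1\cdots\ol{\sigma_\ell}\sigma_\ell,
 \qquad \Delta=|W|_\#-2|W|_1 .
\]
The states are those of the PM together with $\Pad$ (the start state) and
$\Copy$. The rules are as follows. Row~6 stands for one rule for each
transition $\delta(q,\sigma)=(q',a)$, idle transitions included.
\begin{center}
\begin{tabular}{cllccl}
\toprule
 & State & Score & Append & Delete & Next state\\
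\midrule
1 & $\Pad$  & $-\Delta$            & $\#\#$       & 0 & $\Pad$\\
2 & $\Pad$  & $\Delta$             & $\code(\st)$ & 1 & $\Copy$\\
3 & $\Copy$ & $0$                  & $\code(0)$   & 1 & $\Copy$\\
4 & $\Copy$ & $\Delta-2|W|_{\st}$  & $\code(1)$   & 1 & $\Copy$\\
5 & $\Copy$ & $|W|_{\st}-2\Delta$  & $\code(\#)$  & 1 & $\qs$\\
6 & $q$     & $|W|_\sigma-|W|_{\ol\sigma}$ & $\code(a)$ & 2 & $q'$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Padding.} Let $k=|x|_1$. Initially $\Delta=1-2k$, and rule~1 raises
$\Delta$ by two. So rule~1 is applied $k$ times, and then rule~2 produces the
window $\tail\bigl(x\,\#^{2k+1}\code(\st)\bigr)$.

\emph{Copying.} Put $x_{n+1}=\#$ and
\[
 U_i=x_i\cdots x_{n+1}\;\#^{2k}\;\code(\st x_1\cdots x_{i-1})
 \qquad(1\le i\le n+2).
\]
Copying starts with the window $\tail(U_1)$. For $i\le n+1$ the word $U_i$
contains $k$ letters $1$, $2k+1$ letters $\#$, and one letter $\st$. Hence on
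the window $\tail(U_i)$, for $x_i=0,1,\#$ respectively, we have $\Delta=1,3,0$,
and rules 3, 4, 5 have the scores
\[
 (0,-1,-1),\qquad(0,1,-5),\qquad(0,-2,1).
\]
In each case the unique winner appends $\code(x_i)$, and the window becomes
$\tail(U_{i+1})$. After $n+1$ such steps the state is $\qs$ and the window is
$\tail\bigl(\#^{2k}\code(\st x\#)\bigr)$.

\emph{Running.} From now on the machine follows, step by step, the PM started
on the queue $\#^k\st x\#$. The invariant is that the states agree and that,
for some $j\ge0$ and some nonempty word $u$,
\[
 \text{the queue is }\#^ju
 \qquad\text{and the window is }\tail\bigl(\#^{2j}\code(u)\bigr).
\]
It holds initially with $j=k$. Complete pairs $\ol\sigma\sigma$ contribute
nothing to the scores in row~6. The vector of these scores, indexed by
$\sigma$, is therefore $(2j-1)\e_\#$ if $j>0$, and $\e_{u_1}$ if $j=0$. In both
cases the unique winner is the rule for the front symbol of the queue. It
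appends $\code(a)$ and deletes two letters. This gives the invariant for
$(j-1,ua)$ in the first case and for $(0,\tail(u)a)$ in the second. The claims
about halting and the final window follow.

\emph{Cost.} The queue holds $k+1\le n+1\le S$ idle symbols, so the window,
which never shrinks, has length at most $2(S+k+1)\le4S$. Between two readings
of the same idle symbol the PM reads the rest of its queue, which includes at
least $n+1$ non-idle symbols. Each idle symbol is thus read at most
$1+T/(n+1)$ times, and there are at most $T+n+1$ idle steps. Padding and
copying take at most $2n+2$ steps.
\end{proof}

\section{Simulating the Linear-HIST Model with a Sliding-Window Transformer}
\label{sec:tf}
The transformer applies a rule $r$ by generating the word $a_r$ one letter at a
time.

\begin{theorem}[Simulating linear-HIST by sliding-window transformers]
\label{thm:tf}
For every linear-HIST machine there is a sliding-window transformer without PE,
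with integer weights, that generates $|a_r|$ tokens for each rule $r$ that the
machine applies. After these tokens, the context spells the machine's window
and the newest token determines its state. If the window length stays at most
$S$, then so does the context length, and $O(\log S)$-bit precision suffices.
\end{theorem}

\begin{proof}
\emph{Vocabulary.} The tokens are the prompt tokens $0,1,\#$, which spell
themselves, and the pairs $(r,i)$ with $r$ a rule and $1\le i\le|a_r|$. The
token $(r,i)$ spells the $i$-th letter of $a_r$, and its update bit is $0$
exactly when $i\le d_r$. Thus generating $(r,1),\dots,(r,|a_r|)$ changes the
context as $r$ changes the window, and the context never shrinks.

Label the prompt tokens with the start state, and label $(r,|a_r|)$ with the
next state of $r$. The \emph{successors} of a token labelled $q$ are the tokens
$(r',1)$ with $r'$ a rule of $q$. For $i<|a_r|$, the only successor of $(r,i)$
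is $(r,i+1)$.

\emph{Weights.} Define two $\mathcal V\times\mathcal V$ matrices. Let
$\mathbf A_{v,u}=1$ if $v$ is a successor of $u$, and $\mathbf A_{v,u}=0$
otherwise. Let $\mathbf M_{v,u}=c_r(\tau)$ if $v=(r,i)$ and $u$ spells $\tau$,
and $\mathbf M_{v,u}=0$ if $v$ is a prompt token. Let the integer $B\ge1$ bound
all $|c_r(\tau)|$. On vectors $(y,z)\in\R^{\mathcal V}\times\R^{\mathcal V}$
set
\begin{equation}\label{eq:weights}
\begin{gathered}
 \emb(v)=(\e_v,0),\qquad \mathbf Q=\mathbf K=0,\qquad
 \mathbf V(y,z)=(0,\mathbf My),\\
 f_{\mathrm{mlp}}(y,z)=(3B\mathbf Ay-y+z,\;0).
\end{gathered}
\end{equation}
The linear map $f_{\mathrm{mlp}}$ is a ReLU network, because
$h=\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)$.

\emph{Correctness.} Let the context have length $m$, spell $W$, and end in $u$.
Attention is uniform, so $h^{0.5}=(\e_u,z)$, where $z_{(r,i)}=\score_r(W)/m$
and $z$ vanishes on prompt tokens. The logit of $v$ is
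\[
 3B\,\mathbf A_{v,u}+z_v,\qquad\text{with }|z_v|\le B .
\]
Every successor of $u$ therefore beats every other token by at least $B$. In
the middle of a word $a_r$ there is one successor, and it is generated. If $u$
is labelled with a non-halting state $q$, the generated token is $(r,1)$ for
the highest-scoring rule $r$ of $q$. By induction the transformer follows the
machine.

\emph{Precision.} Scores are integers, so the winning logit always leads by at
least $1/m$. Round the attention weights $1/m$ to $p$ binary places. All later
operations are additions, multiplications by integers and ReLUs, which are
exact in fixed-point arithmetic, and all numbers have size $O(m)$. Each logit
moves by at most $Bm2^{-p}$, so the winner is unchanged once $2^p>2BS^2$.
\end{proof}

\begin{corollary}[Main theorem]\label{cor:main}
For every single-tape TM there is a one-layer, one-head sliding-window
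transformer without PE that, for every $x$, stops on the prompt $x\#$ exactly
when the TM halts on $x$. Its last token then gives the halting state, and its
final context gives the final tape. If the TM uses time $t$ and space $s$, the
transformer generates $O(ts)$ tokens, with context length $O(s)$ and
$O(\log s)$-bit precision.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:tm}, \ref{thm:pm} and~\ref{thm:tf} in turn, and recall
that $n<s$.
\end{proof}

\section{Conclusions and Limitations}
When a queue is written in cancelling pairs, its front symbol wins a vote over
the sliding window. Turing completeness without PE therefore needs only uniform
attention, a linear map and greedy decoding.

As in \cite{LMT26}, the simulation uses the adaptive window and logarithmic
precision, and it is slower than the Turing machine by a factor of $O(s)$. Our
winning logit may lead by only order $1/s$, so the proof concerns greedy
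decoding and says nothing about sampling at a fixed temperature. We do not
settle whether the slowdown can be avoided.

\appendix

\section{Comparison with the Parity-HIST Simulation}\label{app}
A \emph{parity-HIST machine} \cite{LMT26} starts with a nonempty input $x$ as
its window $W$. In state $q$ it looks up $\delta(q,\hist(W)\bmod2)=(q',a)$,
with $a\in\Sigma\cup\Sigma^2$, enters $q'$, and replaces $W$ by $\tail(Wa)$.
The proof in \cite{LMT26} passes through the statement that transformers
simulate these machines. That statement also follows from our construction.

\begin{corollary}\label{cor:parity}
Each parity-HIST machine is simulated by a sliding-window transformer without
PE. A run of $T$ steps with window length at most $S$ takes $O(T+n)$ tokens,
context length $O(S)$ and $O(\log S)$-bit precision.
\end{corollary}

\begin{proof}
A PM replaces $\st$ by a new symbol $\$$ and rotates its queue once, computing
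$p=\hist(x)\bmod2$ in its state. Afterwards it sends $\$$ to the rear whenever
it reads it. On any other symbol $\sigma$ it looks up $\delta(q,p)=(q',a)$,
enqueues $a$, and replaces $(q,p)$ by $(q',\,(p-\e_\sigma+\hist(a))\bmod2)$.
Its queue without $\$$ is then the parity-HIST window, and no two consecutive
steps read $\$$. Apply Theorems~\ref{thm:pm} and~\ref{thm:tf}.
\end{proof}

With the parity primitive, \cite[Theorem~9]{LMT26} has context length $S+1$ in
place of $O(S)$. For a fixed ReLU network a constant factor is unavoidable: the
window must grow linearly before it starts to slide, as it does in our padding
phase.

\begin{proposition}\label{prop:lower}
Fix a transformer as in Section~\ref{sec:prelim}, with exact arithmetic and
with ties broken in a fixed order. There is $\varepsilon>0$ such that, for all
large $n$, some $x,x'\in\zo^n$ differ only in their first bit and have the
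following property. Either the runs on $x\#$ and $x'\#$ generate the same
tokens, or both reach context length greater than $(1+\varepsilon)n$.
\end{proposition}

\begin{proof}
For a fixed newest token, the attention output is a linear function of the
token histogram divided by a positive linear form in it. The logits are a
piecewise affine function of this output, with finitely many polyhedral pieces.
Clearing the denominator, we see that the next token is determined by the
newest token and the signs of finitely many linear forms in the histogram.

Choose $\rho\in(0,1)$ so that each of these forms either vanishes on both
$\e_0$ and $\e_1$, or is nonzero at $g=(1-\rho)\e_0+\rho\e_1$. Each form
excludes at most one value of $\rho$. Let $x$ have $\lfloor\rho n\rfloor$ ones,
and flip its first bit to get $x'$. During the first
$\lceil\varepsilon n\rceil$ steps both histograms are $ng+O(\varepsilon n+1)$.
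So, for small $\varepsilon$ and large $n$, each form of the second kind has the
same sign in both runs. The forms of the first kind agree as long as the
generated tokens agree, since the histograms then differ by a multiple of
$\e_0-\e_1$. By induction the runs generate the same tokens during these steps.
If one of these tokens evicts the first bit, the contexts coincide from then
on. Otherwise the runs stop together, or both contexts grow by
$\lceil\varepsilon n\rceil$.
\end{proof}

A parity-HIST machine can write the parity of $x$ in one step, with $S=n$. By
Proposition~\ref{prop:lower}, no fixed transformer of this model does so for
all $x$ within context length $S+1$. Hence no fixed ReLU network implements the
parity primitive, and the context bound in Corollary~\ref{cor:parity} cannot be
improved to $(1+o(1))S$.

\end{document}
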